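# How Long Must the N-Best List Be? A Square-Root Law for Near-Optimal Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of state sequences whose log-probability is within Δ of the best. Suppose that the log-likelihood ratios of each frame have bounded densities given the other frames, and let Φ be the sum of the bounds. Then, for every prior on sequences, the expected number is at most exp √(8ΦΔ). The precise form of the bound is attained by independent binary frames, so it is a sharp isolation lemma for all ranks. For stationary hidden Markov models under regularity and non-degeneracy conditions, which we verify for a standard Gaussian class, we find the exact asymptotics. In particular, in a sequence of m frames, the best member of the N-best list corrects a number of frame errors proportional to log N when 1 ≪ log N ≪ m. The method also bounds best-first branch and bound on every 0/1 program whose objective coefficients have bounded conditional densities, in terms of its integrality gap.

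## 1 Introduction

A speech recognizer often produces the N most likely hypotheses under a hidden Markov model (HMM) and then rescores them with a more expensive model [Ostendorf *et al.* 1991]. Each hypothesis is cheap to produce [Eppstein 1998]. [Nilsson and Goldberger 2001] extract them one at a time from the output of a single forward-backward pass, so that N need not be chosen in advance. This leaves open how large N will have to be, and how much a list of a given length can gain. In the worst case exponentially many sequences are tied. Real observations, however, contain noise.

The effect of noise on the top of the list is described by the isolation lemma [Mulmuley *et al.* 1987]. It has been extended to continuous weights [Beier and Vöcking 2006] and to a bounded number of competitors [Röglin and Teng 2009], and its extremal case has been determined [Faber and Harris 2026]. These estimates concern gaps so small that even one competitor is unlikely. For larger gaps, bounds with a square root in the exponent are known for the unconstrained cube. They underlie the analysis of random integer programs with few constraints [Dey *et al.* 2021] [Borst *et al.* 2023]. For chains, [Aldous *et al.* 2009] proved in one model that changing a fraction δ of the optimum costs order δ² per position. They conjectured that this holds widely for dynamic programming over random data, and gave simulations for the Kauffman–Levin NK model.

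We prove that the square-root law holds for every prior and every set of constraints, provided that the noise has bounded conditional densities. No dependence in the prior can increase the expected number of near-optimal sequences beyond that of the extremal independent model (Theorem 1). We also obtain the best constant for the expected logarithm (Theorem 2).

For regular, non-degenerate stationary HMMs we determine the limit law of the list (Theorem 3). This proves the conjectured δ² law, with an asymptotic constant, for a class of finite-state chains that includes the NK model with log-concave weights. Finally, we remove from the known bounds for branch and bound both the assumptions on the constraints and the exponential dependence on their number (Theorem 4).

## 2 Basic Structure

Consider an HMM with hidden sequence $x=(x_1,\ldots,x_m)$, where $x_t$ lies in a set $\mathcal X_t$ of at most $\gamma$ states, and observations $Y_1,\ldots,Y_m$. Put $W_t(s)=\log P(Y_t\mid x_t=s)$ and call the random vector $W_t$ *frame* $t$. The logarithm of the joint probability is the *score*

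$$S(x)=b(x)+\sum_{t=1}^m W_t(x_t), \tag{1}$$

where $b$ is the logarithm of the prior. Until Section 5 we allow any fixed function $b$ with values in $[-\infty,\infty)$ that is not identically $-\infty$. The $W_t(s)$ are finite, and logarithms are natural.

Let $x^1$ be the best sequence, and let $g(x)=S(x^1)-S(x)$ be the *gap* of $x$. Write

$$\mathcal M(\Delta)=\{x: g(x)\le\Delta\},\qquad M(\Delta)=|\mathcal M(\Delta)|.$$

The gap of the $N$th best sequence is denoted $\Delta_N$. Our basic assumption is the following.

**(D)** For each $t$ and each pair of distinct states $s,s'$, the difference $W_t(s)-W_t(s')$ has, conditionally on all other frames, a density bounded by a constant $\varphi_t(s,s')$.

Let $\varphi_t$ be the sum of $\varphi_t(s,s')$ over unordered pairs, and let $\Phi=\sum_t\varphi_t$. Under (D), distinct sequences of finite score are almost surely not tied.

For example, take Gaussian emissions with a common covariance and distinct means. Given the true state, $W_t(s)-W_t(s')$ is normal, and its standard deviation is the Mahalanobis distance $d(s,s')$ between the two means. Given the other frames it is a mixture of such laws. So (D) holds with $\varphi_t(s,s')=1/(\sqrt{2\pi}\,d(s,s'))$, and $\Phi$ is proportional to $m$. The setting of the isolation lemma, an arbitrary family of sets with random weights, is the case $\gamma=2$ and $b\in\{0,-\infty\}$.

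We use one consequence of (D) repeatedly. Choose a set $I$ of frames and one difference $d_t=W_t(s'_t)-W_t(s_t)$ in each. Given the frames outside $I$,

$$(d_t)_{t\in I}\ \text{ has a density at most }\ \prod_{t\in I}\varphi_t(s_t,s'_t). \tag{2}$$

Indeed, conditioning on one frame at a time gives the required bound for products of intervals, and it extends to Borel sets by covering.

## 3 Introducing the bound

We first treat the second and third sequences. Both estimates are needed in Section 5.

### 3.1 The second most likely state sequence

The best score among sequences with $x_t=s$ has the form $W_t(s)+c_t(s)$, where $c_t$ depends only on the other frames. This is the logarithm of the max-marginal $f_t(s)$ used by Nilsson and Goldberger.

If $M(\varepsilon)\ge2$, then at some time $t$ two of these numbers are within $\varepsilon$ of each other. This confines one difference to an interval of length $2\varepsilon$. We obtain the usual isolation estimate

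$$P(M(\varepsilon)\ge2)\le2\Phi\varepsilon. \tag{3}$$

### 3.2 The third most likely state sequence

Suppose in addition that, for three distinct states, the pair $(W_t(s)-W_t(s'),\,W_t(s)-W_t(s''))$ has a bounded conditional density in the plane. Then

$$P(M(\varepsilon)\ge3)\le Cm^2\varepsilon^2, \tag{4}$$

where $C$ depends only on $\gamma$ and the density bounds.

To see this, take distinct $x,x',x''\in\mathcal M(\varepsilon)$. If they use three different states at some time $t$, then three of the numbers $W_t(s)+c_t(s)$ are within $\varepsilon$ of each other. For a given $t$ this has probability $O(\varepsilon^2)$.

Otherwise, after renaming, there are times $t\ne u$ at which the sequences show the patterns $(s,r)$, $(s,r')$ and $(s',r)$. Compare the best scores with these three patterns. Each of $W_u(r)-W_u(r')$ and $W_t(s)-W_t(s')$ is confined to an interval of length $2\varepsilon$ determined by the remaining frames. By (2) this has probability $O(\varepsilon^2)$. Summing over times and states gives (4).

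**Example** Let all variables be binary, let $b=0$, and let the differences $d_t=W_t(1)-W_t(0)$ be independent and uniform on $[-1/(2\varphi_t),1/(2\varphi_t)]$. Changing $x^1$ on a set $I$ costs $\sum_{t\in I}|d_t|$. The $\ell_1$ ball of radius $\Delta$ in $\mathbb R^k$ has volume $(2\Delta)^k/k!$. Hence, for $\Delta\le\min_t1/(2\varphi_t)$,

$$E\,M(\Delta)=\sum_{I\subseteq\{1,\ldots,m\}}\frac{(2\Delta)^{|I|}}{|I|!}\prod_{t\in I}\varphi_t. \tag{5}$$

With $m=1000$, $\varphi_t=0.05$ and $\Delta=1$, about 100 frames are within $\Delta$ of a tie. They allow $2^{100}$ combinations, but (5) is less than $e^{20}$.

In this example the costs of separate changes add up. For a general prior they do not, and many changes together may cost less than any one of them. We show next that (5) is nevertheless an upper bound.

## 4 The general bound

A *box* consists of a set $I$ of times and a pair of distinct states $\{s_t,s'_t\}$ for each $t\in I$. A set $H$ of sequences *shatters* the box if all $2^{|I|}$ patterns formed from these pairs occur in $H$. Let $\operatorname{sh}(H)$ be the number of boxes that $H$ shatters, including the empty box.

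We first bound the number of sequences by the number of shattered boxes, and then bound the probability that a given box is shattered.

### 4.1 Partition step

For use in Section 6 we allow sequences to contain an extra symbol $*$, which belongs to no pair. A *splitting tree* for a nonempty set $H$ is a finite rooted tree whose root carries $H$. An inner node carrying $H'$ names a time $t$. Its children carry nonempty sets $\{x\in H':x_t=s\}$ for distinct $s\in\mathcal X_t$.

The next lemma is the counting argument of [Pajor 1985], with the multi-valued shattering of [Natarajan 1989]. Its use with undefined entries appears in [Alon *et al.* 2021].

**Lemma 1** *A splitting tree for $H$ has at most $\operatorname{sh}(H)$ leaves.*

**Proof:** Every leaf shatters the empty box. It therefore suffices to show that the value of $\operatorname{sh}$ at an inner node is at least the sum of its values at the children.

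Let the node name $t$, and let a box be shattered by exactly $r\ge1$ children. This box does not involve $t$. The parent shatters it, and also shatters the $\binom r2$ boxes obtained by adding $t$ with the states of two of these children. Different boxes give different extensions, and $1+\binom r2\ge r$. •

### 4.2 Volume step

**Lemma 2** *Assume (D). A given box with $|I|=k$ is shattered by $\mathcal M(\Delta)$ with probability at most*

$$\frac{(2\Delta)^k}{k!}\prod_{t\in I}\varphi_t(s_t,s'_t).$$

**Proof:** Condition on the frames outside $I$. Index the patterns by $u\in\{0,1\}^I$, and let $F(u)$ be the best score of a sequence with pattern $u$. With $d$ as in (2),

$$F(u)=c(u)+\langle d,u\rangle+\sum_{t\in I}W_t(s_t),$$

where $c$ is fixed by the conditioning.

If the box is shattered, all values $F(u)$ are finite and lie in $[S(x^1)-\Delta,\,S(x^1)]$. Writing $\operatorname{osc}$ for maximum minus minimum, we conclude that $d$ belongs to the fixed closed convex set

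$$K=\{d:\operatorname{osc}_u\,(c(u)+\langle d,u\rangle)\le\Delta\}.$$

For $d,d'\in K$ the function $c$ cancels, and

$$\|d-d'\|_1=\operatorname{osc}_u\langle d-d',u\rangle\le2\Delta.$$

So $(K-K)/2$ lies in the $\ell_1$ ball of radius $\Delta$. The Brunn–Minkowski inequality, applied to $K$ and $-K$, gives

$$\operatorname{vol}K\le\operatorname{vol}\frac{K-K}{2}\le\frac{(2\Delta)^k}{k!}.$$

Now apply (2). •

### 4.3 The expected length

**Theorem 1** *Assume (D). For every $b$ and every $\Delta\ge0$,*

$$E\,M(\Delta)\ \le\ \sum_{I\subseteq\{1,\ldots,m\}}\frac{(2\Delta)^{|I|}}{|I|!}\prod_{t\in I}\varphi_t\ \le\ \exp\sqrt{8\Phi\Delta}. \tag{6}$$

*The first inequality is an equality in the Example, for $\Delta\le\min_t1/(2\varphi_t)$.*

**Proof:** Splitting $\mathcal M(\Delta)$ at times $1,\ldots,m$ in turn gives a tree with $M(\Delta)$ leaves. Apply Lemma 1 and sum Lemma 2 over all boxes. This proves the first inequality, and (5) gives the case of equality.

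The sum of $\prod_{t\in I}\varphi_t$ over sets of size $k$ is at most $\Phi^k/k!$. Finally,

$$\sum_k\frac{(2\Phi\Delta)^k}{k!^2}\le\Big(\sum_k\frac{(2\Phi\Delta)^{k/2}}{k!}\Big)^2=\exp\sqrt{8\Phi\Delta}.\quad\bullet$$

By Markov's inequality, if $\delta N\ge1$ then $\Delta_N\ge\log^2(\delta N)/(8\Phi)$ with probability at least $1-\delta$.

### 4.4 The typical length

Rare observations contribute to the mean, and the logarithm obeys a bound with a smaller constant. For $\tau>0$ put

$$\Lambda(\tau)=\sum_xe^{-g(x)/\tau}.$$

Clearly

$$\log M(\Delta)\le\Delta/\tau+\log\Lambda(\tau). \tag{7}$$

**Theorem 2** *Assume (D). For every $b$ and every $\Delta\ge0$,*

$$E\log M(\Delta)\le\pi\sqrt{2\Phi\Delta/3}.$$

**Proof:** Let $H(\tau)$ be the entropy of the distribution $e^{-g(x)/\tau}/\Lambda(\tau)$. The function $\tau\log\Lambda(\tau)$ has derivative $H(\tau)$ and tends to $0$ with $\tau$.

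The entropy $H(\tau)$ is at most the sum of the entropies of the $m$ marginals. Let one marginal have positive probabilities $p_1\ge p_2\ge\cdots$, and let $h$ be the binary entropy function. By the chain rule its entropy is

$$\sum_{j\ge2}(p_1+\cdots+p_j)\,h\Big(\frac{p_j}{p_1+\cdots+p_j}\Big)\le\sum_{j\ge2}h\Big(\frac{p_j}{p_1+p_j}\Big)\le\sum_{i<j}h\Big(\frac{p_j}{p_i+p_j}\Big).$$

The log-odds of two states $s,s'$ at time $t$ equal $(W_t(s)-W_t(s'))/\tau$ plus a function of the other frames. They therefore have a density at most $\tau\varphi_t(s,s')$. Moreover,

$$\int_{-\infty}^\infty h\Big(\frac1{1+e^u}\Big)du=2\int_0^\infty\Big(\log(1+e^{-u})+\frac u{1+e^u}\Big)du=\frac{\pi^2}3.$$

Hence $E\,H(\tau)\le\pi^2\Phi\tau/3$. Integration gives $E\log\Lambda(\tau)\le\pi^2\Phi\tau/6$. Insert this in (7) and optimize over $\tau$. •

The bound is the exponent of [Hardy and Ramanujan 1918] for the number of partitions of $\Phi\Delta$. We show in Section 5.3 that its constant is optimal.

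## 5 Long observation sequences

We now fix a model and let $m$ grow. We assume the following.

**(A1)** There are $\gamma\ge2$ states, and $b$ is the log-probability of a homogeneous Markov chain whose transition matrix is primitive, that is, some power of it is positive.

**(A2)** There is a stationary, irreducible, aperiodic finite Markov chain $(Z_t)_{t\in\mathbb Z}$, the *source*. Given $Z$, the frames are independent with laws $\nu_{Z_t}$. The laws $\nu_z$ have a common support.

**(A3)** Under each $\nu_z$, the differences in (D) and the pairs of differences in Section 3.2 have bounded densities. For every $c\in[-\infty,\infty)^\gamma$ and all $s\ne s'$ with $c(s),c(s')$ finite, the following limit exists:

$$\lim_{\varepsilon\downarrow0}\frac1\varepsilon\,\nu_z\big(s\text{ and }s'\text{ rank first and second in }W+c,\text{ within }\varepsilon\text{ of each other}\big).$$

To measure what the list contains, fix an integer-valued function $v$ with $v(s,s,z)=0$, and define the *value* of a sequence by

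$$V(x)=\sum_tv(x_t,x^1_t,Z_t).$$

One choice is the Hamming distance from $x^1$. If $Z$ is the true state sequence, another is the number of frame errors of $x^1$ minus that of $x$.

We shall show that near-optimal sequences arise from rare, independent two-way choices. This picture is familiar from the physics of glasses [Anderson *et al.* 1972].

### 5.1 Cutting the trellis

The best path can be cut at stretches of observations that force it through one state. This idea is due to [Caliebe and Rösler 2002] and [Lember and Koloydenko 2010]. Under our assumptions such stretches always exist.

**Lemma 3** *There are a state $s_0$ and arbitrarily large even numbers $p$ with the following property. For some $\kappa>0$ and some product $U$ of $p$ open sets, each meeting the support of the frames, whenever $(W_1,\ldots,W_p)\in U$ every path $x_0,\ldots,x_p$ with $x_{p/2}\ne s_0$ is worse by at least $\kappa$ than the best path with the same ends.*

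**Proof:** Fix $w$ in the support, and give each allowed transition $(s,s')$ the weight $\log P(s'\mid s)+w(s')$. Subtract a constant so that the largest mean weight of a cycle is zero. Call a state *critical* if it lies on a simple cycle of weight zero. Choose $\eta>0$ so that all other simple cycles have weight at most $-\eta\gamma$.

Differences have densities, so the support contains a point $w'$ such that $\|w'-w\|_\infty<\eta/4$ and the coordinates of $w'-w$ are distinct. Let $s_0$ be the critical state with the largest coordinate, and let $q$ be the length of a zero cycle through $s_0$.

Use the frame $w'$ at multiples of $q$, which we call *marked* times, and $w$ at other times. At marked times subtract the constant $(w'-w)(s_0)$. Compared with $w$, a marked time then adds zero at $s_0$, a negative amount at the other critical states, and less than $\eta/2$ elsewhere.

A *miss* of a path is a marked time at which it is not in $s_0$. A closed walk decomposes into simple cycles, so under $w$ it loses at least $\eta$ for each visit to a non-critical state. Hence, for some $\kappa_1>0$, a closed walk with $r$ misses scores at most $-\kappa_1r$. An arbitrary path consists of cycles and one simple path, so it scores at most $C-\kappa_1r$, with $C$ independent of its length.

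By primitivity, any two ends sufficiently far apart are joined by a path of score at least $-C'$: enter $s_0$ at a marked time, follow the zero cycle, and leave it near the end. So optimal paths have a bounded number of misses.

Let $p/2$ be a large multiple of $q$. An optimal path is then in $s_0$ at a marked time before $p/2$ and at one after it. Between these times it has no miss, since the zero cycle would otherwise be better. Thus every optimal path has $x_{p/2}=s_0$. There are finitely many paths, so continuity gives $U$ and $\kappa$. •

Divide time into *slots* $kp+1,\ldots,kp+p$, and fix a source state $z_0$. A slot is a *pin* if its frames lie in $U$ and $Z_{kp+p/2}=z_0$. For large $p$, each slot is a pin with probability bounded below, given the past.

The stretches between the midpoints of consecutive pins are called *blocks*. Since $U$ is a product and the source is in $z_0$ at each midpoint, the blocks following a pin are independent and identically distributed. Their length $L$ has exponential tails.

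For the problem of length $m$ we use the pins whose slots lie within $2,\ldots,m$. A sequence is *pinned* if it is in $s_0$ at all their midpoints. A pinned sequence is a free choice of a path in each block and in two end pieces, and its gap is the sum of the gaps of these paths.

Any sequence $x$ can be made into a pinned sequence $x^\circ$ by replacing its passage through each violated pin with the best passage having the same ends. If $r$ pins are repaired, then

$$g(x)\ge g(x^\circ)+\kappa r,\quad\text{and } x,x^\circ\text{ differ in at most }pr\text{ frames}. \tag{8}$$

In particular, $x^1$ is pinned.

### 5.2 One block

Let $G$ and $G'$ be the gaps of the second and third best paths of a block, with the value $\infty$ if there is no such path. Let $J$ be the value $V$ of the second path, or $0$ if there is none.

**Lemma 4** *As $\varepsilon\downarrow0$, $P(G'\le\varepsilon)=O(\varepsilon^{3/2})$. For each integer $j$ the limit*

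$$\rho_j=\lim_{\varepsilon\downarrow0}\frac{P(G\le\varepsilon,\ J=j)}{\varepsilon\,EL}$$

*exists. Moreover, $P(G\le\varepsilon,\ J=j)\le C\varepsilon e^{-c|j|}$ for all $\varepsilon>0$ and $j$, with constants $C,c>0$.*

**Proof:** Conditioning on a pin at the start of the block multiplies probabilities by at most a constant. Apply (4) to each possible length up to $n_0$. This gives

$$P(G'\le\varepsilon)\le P(L>n_0)+O(n_0^3\varepsilon^2).$$

Taking $n_0$ to be a large multiple of $\log(1/\varepsilon)$ proves the first claim.

Let $\varepsilon<\kappa$. In the block containing $t$, consider the best path that differs from the optimum at $t$. Let $B_t$ be the event that this path has gap at most $\varepsilon$, has value $j$, and first leaves the optimum at $t$.

To compute $P(B_t)$, consider the window between the midpoints of the nearest pins strictly before and after the slot of $t$, with both ends fixed at $s_0$. For each state $s$, take the best path in this window with $x_t=s$, and write its score as $W_t(s)+c(s)$. The window, these paths and $c$ are determined by $Z$ and the frames other than $t$.

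A path of gap less than $\kappa$ violates no pin. Hence $B_t$ is the disjoint union, over certain ordered pairs $(s,s')$, of the events in (A3). Which pairs occur is again determined by $Z$ and the other frames. No pair occurs unless the window has length at least a constant times $|j|$. By (A3) and dominated convergence, $P(B_t)/\varepsilon$ converges and is at most $Ce^{-c|j|}$.

Let $R$ be the number of times $t$ in a block at which $B_t$ occurs. By the law of large numbers,

$$\frac{ER}{EL}=\frac1p\sum_{t=1}^pP(B_t). \tag{9}$$

If $G\le\varepsilon$ and $J=j$, then $B_t$ occurs where the second path first leaves the optimum. Any other occurrence requires $G'\le\varepsilon$. Thus

$$0\le R-\mathbf 1\{G\le\varepsilon,\ J=j\}\le L\,\mathbf 1\{G'\le\varepsilon\}.$$

The right side has mean $o(\varepsilon)$, by the first claim and Hölder's inequality. This proves the limit, and the bound for $\varepsilon<\kappa$. For $\varepsilon\ge\kappa$ the bound follows from $|J|=O(L)$. •

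The list is governed by the two finite constants

$$\rho=\sum_j\rho_j,\qquad\sigma=\sum_{j>0}j^2\rho_j.$$

The constant $\rho$ does not depend on $v$. We call the model *non-degenerate* if $\rho>0$.

### 5.3 The limit law

The first round of the algorithm of Nilsson and Goldberger computes $m$ candidates. Candidate $t$ is the probability of the best sequence that first leaves $x^1$ at time $t$. Let $g_t$ be the gap of that sequence.

**Theorem 3** *Assume (A1)–(A3) and $\rho>0$, and let $m\to\infty$.*

*(a) The points $mg_1,\ldots,mg_m$ converge in distribution to a Poisson process of rate $\rho$ on $[0,\infty)$. For fixed $N$, with probability tending to one, $\Delta_1,\ldots,\Delta_N$ are the $N$ smallest subset sums of $g_1,\ldots,g_m$.*

*(b) If $m\Delta\to\infty$ and $\Delta/m\to0$, then in probability*

$$\frac{\log M(\Delta)}{\sqrt{m\Delta}}\to\pi\sqrt{\frac\rho3},\qquad\frac{\max_{x\in\mathcal M(\Delta)}V(x)}{\sqrt{m\Delta}}\to\sqrt{2\sigma}.$$

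*(c) If $N\to\infty$ and $\log N=o(m)$, and $x^1,\ldots,x^N$ is the $N$-best list, then in probability*

$$\frac{m\Delta_N}{\log^2N}\to\frac3{\pi^2\rho},\qquad\frac{\max_{i\le N}V(x^i)}{\log N}\to\frac1\pi\sqrt{\frac{6\sigma}\rho}.$$

**Proof:** We write $o_P$ for convergence to zero in probability. The number of blocks is $(1+o_P(1))m/EL$. The lengths of the two end pieces are bounded in probability. By (3), applied to each possible length, their second gaps are bounded away from zero in probability. The end pieces therefore contribute nothing to the limits below.

*Part (a).* By Lemma 4 and the Poisson limit for independent rare events, the numbers $mG$ of the blocks converge to a Poisson process of rate $\rho$.

Fix $a>0$. With probability tending to one, no block has $G'\le a/m$. By (8), the sequences of gap at most $a/m$ are then exactly those obtained by switching a set of blocks, of total gap at most $a/m$, to their second paths. In particular, the numbers $g_t\le a/m$ are exactly the block gaps $G\le a/m$. Letting $a$ grow proves (a).

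*Sums over blocks.* Let $\tau\to0$ with $m\tau\to\infty$. By Lemma 4 and dominated convergence, each variable $\xi$ in the following table has $E\xi=(a+o(1))\,\tau\,EL$ and $E\xi^2=O(\tau)$.

| $\xi$ | $a$ |
|---|---|
| $\log(1+e^{-G/\tau})$ | $\pi^2\rho/12$ |
| $\max(J-G/\tau,\,0)$ | $\sigma/2$ |
| $J\,\mathbf 1\{G\le\tau J\}$ | $\sigma$ |
| $(G/\tau)\,\mathbf 1\{G\le\tau J\}$ | $\sigma/2$ |

These variables are nonnegative. Chebyshev's inequality for $(1\pm\eta)m/EL$ blocks, with $\eta$ arbitrarily small, shows that the sum of $\xi$ over all blocks is $(a+o_P(1))m\tau$.

Call a block *bad* if $G'\le\tau^{4/5}$ or $L>\tau^{-1/10}$. By Lemma 4 and Hölder's inequality, $E[L;\text{bad}]=o(\tau)$. So the bad blocks have total length $o_P(m\tau)$.

The sum of $e^{-g(x)/\tau}$ over pinned sequences is a product over blocks and end pieces. A bad block contributes $O(L)$ to its logarithm. In any other block, the paths after the second contribute at most $\gamma^Le^{-G'/\tau}=o(\tau)$. By (8), admitting the sequences that are not pinned multiplies the sum by at most $(1+\gamma^pe^{-\kappa/\tau})^m$. Hence

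$$\log\Lambda(\tau)=(c+o_P(1))\,m\tau,\qquad c=\pi^2\rho/12. \tag{10}$$

*The count in (b).* Put $n=\sqrt{m\Delta}$ and $\tau=\lambda\sqrt{\Delta/m}$, with $\lambda>0$ fixed. Then $m\tau=\lambda n$ and $\Delta/\tau=n/\lambda$. With $\lambda=c^{-1/2}$, (7) and (10) give

$$\log M(\Delta)\le(2\sqrt c+o_P(1))\,n.$$

For the converse take $\lambda<c^{-1/2}$, and draw $x$ with probability $e^{-g(x)/\tau}/\Lambda(\tau)$. For small fixed $\theta$ of either sign, (10) gives

$$\frac1n\log E_x\,e^{\theta ng(x)/\Delta}\ \to\ \frac c{1/\lambda-\theta}-c\lambda=\theta c\lambda^2+O(\theta^2).$$

Fix $0<\eta<1-c\lambda^2$. By Chernoff's inequality, with probability tending to one, at least half of the mass lies on sequences with $|g(x)/\Delta-c\lambda^2|\le\eta$. These sequences belong to $\mathcal M(\Delta)$, so

$$\Lambda(\tau)\le2M(\Delta)\,e^{-(c\lambda^2-\eta)n/\lambda}.$$

Thus $\log M(\Delta)\ge(2c\lambda-\eta/\lambda-o_P(1))\,n$. Let $\eta\downarrow0$ and then $\lambda\uparrow c^{-1/2}$. The limit is $2\sqrt c=\pi\sqrt{\rho/3}$.

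*The value in (b).* For small $\tau$, (8) shows that $V(x)-g(x)/\tau$ is maximized by a pinned sequence. We may therefore maximize block by block. Bad blocks contribute $o_P(m\tau)$. In the other blocks, every path after the second makes a negative contribution. The second row of the table gives

$$\max_{x\in\mathcal M(\Delta)}V(x)\le\big(1/\lambda+\sigma\lambda/2+o_P(1)\big)\,n.$$

The infimum of the constant over $\lambda$ is $\sqrt{2\sigma}$. This settles the case $\sigma=0$, since $V(x^1)=0$.

If $\sigma>0$, take $\lambda<\sqrt{2/\sigma}$ and switch every block with $G\le\tau J$. By the last two rows, the resulting sequence has value $(\sigma\lambda+o_P(1))n$ and gap $(\sigma\lambda^2/2+o_P(1))\Delta$. It lies in $\mathcal M(\Delta)$ with probability tending to one. Let $\lambda\uparrow\sqrt{2/\sigma}$.

*Part (c).* Apply (b) to $\Delta=(1\pm\eta)\,3\log^2N/(\pi^2\rho m)$. With probability tending to one, the $N$-best list lies between the two sets $\mathcal M(\Delta)$. Let $\eta\downarrow0$. •

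Take $V$ to be the Hamming distance from $x^1$, so that $\sigma\ge\rho>0$. Inverting (b), the least gap of a sequence at distance at least $\delta m$ is

$$(1+o_P(1))\,\frac{\delta^2m}{2\sigma}\qquad(\delta\to0,\ \delta m\to\infty). \tag{11}$$

Since this holds along every such sequence, it also holds when first $m\to\infty$ and then $\delta\to0$. This is the exponent conjectured in [Aldous *et al.* 2009].

The Example with $\varphi_t=\varphi$ satisfies (A1)–(A3), and (9) gives $\rho=2\varphi$. By (b), $\log M(\Delta)$ is then asymptotic to $\pi\sqrt{2\Phi\Delta/3}$. So the constant in Theorem 2 cannot be lowered.

### 5.4 Two families of models

**Lemma 5** *The following models satisfy (A1)–(A3) and have $\rho>0$.*

*(i) An HMM with at least two states, a primitive transition matrix, and Gaussian emissions with a common nonsingular covariance and distinct means, no three of them collinear. The data come from the stationary model itself. Here also $\sigma>0$ when $V$ is the reduction in frame errors.*

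*(ii) The NK model with fixed $K$. Its states are windows of $K+1$ consecutive bits, its prior is uniform, and the $W_t(s)$ are independent with a common log-concave density.*

**Proof:** In (i) we drop from $W_t(s)$ the term that does not depend on $s$. In both cases a frame is then an affine function of an observation with a log-concave density, given the source. The gradients belonging to the states are distinct, and no three are collinear. Conditions (A1) and (A2) are immediate.

Marginals of log-concave functions are log-concave [Prékopa 1973], and log-concave densities are bounded. This gives the density bounds in (A3). The event in (A3) is the part of a fixed polyhedron on which a nonconstant affine function lies in $[0,\varepsilon]$. The corresponding marginal of the density restricted to the polyhedron is log-concave and bounded, so it has a right limit at zero. This proves (A3).

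For positivity, take two slots with frames in $U$, separated by a large fixed number of free frames. Consider paths between their midpoints with both ends at $s_0$. Choose observations $y$ in the interior of the support for which the best path $x$ is unique.

By primitivity, another path differs from $x$ only in the free frames. We can make it better than $x$ by changing only those observations, staying in the interior of the support. In (i) this is because the difference of scores is a nonconstant affine function on the whole space. In (ii) we give the other path the larger weights. Call the new observations $y'$.

The segment from $y$ to $y'$, and every sufficiently close parallel segment, contains a point where the two best paths tie. Their gap is a Lipschitz function. By Fubini's theorem, the points of this compact tube at which the gap is at most $\varepsilon$ have volume at least $c\varepsilon$. On the tube, the density of the observations is bounded below for every source path.

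So with probability at least $c'\varepsilon$, both slots are pins and one of the boundedly many blocks between them has $G\le\varepsilon$. Hence $\rho>0$.

In (i), choose $z_0=s_0$ and require also that the source follow the second best path. There are finitely many possible paths, each of positive probability, so this costs only a constant factor. The block in question then has $J>0$, and hence $\sigma>0$. •

In the Gaussian models (i), therefore, an ideal rescorer that picks the member of the list with the fewest frame errors removes $(C+o_P(1))\log N$ errors in the range of Theorem 3(c). The constant $C>0$ does not depend on $m$.

## 6 Complexity issues

**Rescoring.** Suppose that a second knowledge source adds to the score a term $R(x)\in[0,\Delta]$, where $\Delta>0$ is known. The function $R$ is otherwise arbitrary and may depend on the observations. A maximizer of $S+R$ lies in $\mathcal M(\Delta)$, so the sequential algorithm may stop at the first gap above $\Delta$.

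For an HMM satisfying (D), Theorem 1 shows that this takes at most $\exp\sqrt{8\Phi\Delta}$ evaluations of $R$ on average, with polynomial work for each. If $\Phi=O(m)$, exact rescoring therefore takes subexponential expected time whenever $\Delta=o(m)$.

No deterministic algorithm that accesses $R$ only by evaluation can do substantially better. Run it with $R=0$, so that it returns $x^1$. If it omits some $x\ne x^1$ with $g(x)<\Delta$, it fails when $R(x)$ is raised to $\Delta$. Thus it almost surely needs $M(\Delta)-1$ evaluations. Under the hypotheses of Theorem 3(b), the optimal number of evaluations for worst-case $R$ is

$$\exp\Big(\big(\pi\sqrt{\rho/3}+o_P(1)\big)\sqrt{m\Delta}\Big).$$

**A\* search.** Suppose that a heuristic overestimates the best completion of each prefix by an amount in $[0,\Delta]$. Then A\* expands only prefixes of members of $\mathcal M(\Delta)$. Under (D) their expected number is at most $(m+1)\exp\sqrt{8\Phi\Delta}$.

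**Branch and bound.** Let $Q\subseteq[0,1]^m$ be a fixed compact set containing a 0/1 point. We wish to maximize $\langle w,x\rangle$ over $Q\cap\{0,1\}^m$. The *integrality gap* $\Gamma$ is the maximum over $Q$ minus this optimum.

A node of the search fixes some variables to 0 or 1, and its bound is the maximum over the corresponding part of $Q$. Best-first search selects an open node of largest bound. It stops if the maximizer found there is integral. Otherwise it branches on a variable not yet fixed, chosen by any rule, which may depend on $w$.

**Theorem 4** *Suppose that each $w_t$ has a density at most $\varphi$ conditionally on the others. For every such $Q$, every rule for choosing the variable, and every $\Delta\ge0$, the number $T$ of nodes in best-first search satisfies*

$$E\big[T\,\mathbf 1\{\Gamma\le\Delta\}\big]\le1+2m\exp\sqrt{8\varphi m\Delta}.$$

**Proof:** Take the points of $Q$ whose objective is within $\Delta$ of the maximum over $Q$, and replace their fractional coordinates by $*$. Call the resulting set $H$.

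The proof of Lemma 2 applies to $H$, with $F(u)$ the maximum over the points of $Q$ that have $x_I=u$. Indeed, $F(u)=c(u)+\langle w_I,u\rangle$, where $c$ depends only on the other coefficients. Summing as in (6) gives

$$E\operatorname{sh}(H)\le\exp\sqrt{8\varphi m\Delta}.$$

Until the search stops, some open node contains an optimal 0/1 point. So every node that is branched has a bound at least the optimum. If $\Gamma\le\Delta$, the branched nodes therefore form a splitting tree for $H$. By Lemma 1 this tree has at most $\operatorname{sh}(H)$ leaves, and hence at most $m\operatorname{sh}(H)$ nodes. Each of them creates two children. •

For programs with $k$ linear constraints and independent isotropic log-concave columns, [Borst *et al.* 2023], building on [Dey *et al.* 2021], obtained a bound of the form $m^{O(k)}\exp O(\sqrt{m\Delta})$. For objectives as in Theorem 4, the first factor is now $O(m)$ and the constraints are arbitrary. In particular, for bounded $\varphi$, an integrality gap of $O(\log^2m/m)$ with high probability implies a search tree of polynomial size with high probability.

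The theorem applies even when there are exponentially many constraints. Consider the asymmetric traveling salesman problem on $n$ cities with independent uniform costs in $[0,1]$. [Frieze and Sorkin 2007] showed that the optimum exceeds the assignment bound by $O(\log^2n/n)$ with high probability, and derived an exact algorithm with running time $e^{\tilde O(\sqrt n)}$. By Theorem 4, ordinary best-first search on the subtour relaxation uses $\exp O(\sqrt n\log n)$ nodes with high probability, whichever variables it branches on.

## 7 Conclusion

When log-likelihood ratios have bounded conditional densities, the number of hypotheses within $\Delta$ of the best is on average at most exponential in $\sqrt{\Phi\Delta}$, and independent binary frames are the extremal case. For regular, non-degenerate stationary models the square root is the exact order. Its constant is determined by the rate of small gaps among the first-round candidates, which a single forward-backward pass provides.

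The density assumption excludes models with discrete emissions, where exact ties can be numerous. The limit law concerns additive measures such as frame errors. Extending it to word errors under edit distance remains open.
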